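# On the Capacity of Matching Pursuit

Claude

*Autonomous unpublished manuscript*

## Abstract

*Matching pursuit* reads a set of features from a superposition code by repeatedly subtracting the codeword that best matches the residual. On random dictionaries, it has been observed to read about one bit per dimension. This work asks whether that figure belongs to the algorithm or to the dictionary. We show that it belongs to the dictionary: at every signal-to-noise ratio $\rho$, there are dictionaries of *unit* vectors on which unmodified matching pursuit approaches the Shannon capacity $\frac12\ln(1+\rho)$. It misses a vanishing fraction of a random $k$-subset of $N$ features whenever $1\ll k\ll N$, and it misses nothing when $k$ is also at most a small power of $N$. Our codewords are assembled from shared parts. In comparison, exact recovery of very sparse sets stops at $\rho/(2+2\rho)$ nats per dimension for i.i.d. Gaussian codewords, and at $\rho/(2+\rho)$ for spatially coupled ones.

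## 1. Introduction

A layer of a neural network may represent many more features than it has neurons. A common model for this situation assigns a codeword to each feature and takes the activation vector to be the sum of the codewords of the active features. How much such a **superposition code** can hold depends on how it will be read.

Recent theory has concentrated on linear readouts, like those inside sparse autoencoders. (See (Garg et al., 2026) for worst-case inputs and (Vompa, 2026) for random ones.) Meanwhile, (Costa et al., 2025) and (Barin-Pacela et al., 2026) have argued for reading activations with iterative methods.

The two approaches were compared in terms of *bitrate* by (Anonymous, n.d.), which is our starting point. In experiments with random dictionaries, that paper found that one-step estimates need at least 2.7 dimensions per bit, while a naive form of matching pursuit needs between 1 and 1.3. It also recorded a Shannon bound that applies to every decoder, and asked whether optimizing the dictionary would help one-step estimates.

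It did not ask the same question about matching pursuit, and there are reasons to expect little. The algorithm never revises a decision. It has no thresholds or schedule, and it cannot discount a noisy coordinate. When all codewords have the same length, there is not even a strongest one to start from. Could a dictionary make up for all of this?

## 2. Contributions

We keep the signal model and the decoder of (Anonymous, n.d.), along with its requirement that codewords be unit vectors. Only the dictionary changes. We prove two results.

1. Matching pursuit attains the Shannon capacity. To leading order, no decoder on any unit-norm dictionary has a higher bitrate. Without noise, its bitrate is unbounded. (See Section 3.4.)

2. Standard Gaussian dictionaries cannot do this. We find the limits for i.i.d. Gaussian codewords and for a class that includes spatial coupling, the usual route to capacity with equal powers. (See Section 3.2.)

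The table summarizes the limits for exact recovery of very sparse sets.

| Dictionary | Nats per dimension | Dimensions per bit, without noise |
|---|---|---|
| I.i.d. Gaussian | $\rho/(2+2\rho)$ | $2\ln 2\approx 1.39$ |
| Gaussian, with optimized covariances and schedule | $\rho/(2+\rho)$ | $\ln 2\approx 0.69$ |
| Best unit-norm dictionary | $\frac12\ln(1+\rho)$ | arbitrarily small |

## 3. Encoding Sets for a Greedy Reader

Let $Y$ be a uniformly random $k$-element subset of $[N]$, where $1\le k<N$. Given a dictionary $F=[f_1\ \ldots\ f_N]\in\mathbb R^{d\times N}$, we observe

$$X=\sum_{i\in Y}f_i+Z,\qquad Z\sim\mathcal N(0,\sigma^2I_d),$$

with $Z$ independent of $Y$.

**Definition 1.** ***Matching pursuit*** *starts from $r=X$ and repeats the following $k$ times: choose an index $i\in[N]$ maximizing $\langle f_i,r\rangle$, and replace $r$ by $r-f_i$. Ties may be broken in any way. We write $\hat Y$ for the set of chosen indices.*

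This is the unit-step version of the algorithm of (Mallat & Zhang, 1993). Throughout, we put

$$L=\ln(N/k).$$

The entropy $\ln\binom Nk$ lies between $kL$ and $k(L+1)$, so for $k\ll N$ the bitrate is essentially $kL/d$ nats per dimension. Unit codewords give the signal a variance of at most $k/d$ per dimension. Accordingly, the signal-to-noise ratio is $\rho$ when $\sigma^2=k/(\rho d)$.

**Question 1.** *What is the largest bitrate that matching pursuit can read from a dictionary of unit vectors?*

We proceed as follows.

- Section 3.1 recalls the ceiling that applies to all decoders.
- Section 3.2 shows where Gaussian dictionaries stop.
- Section 3.3 describes our dictionary.
- Section 3.4 states the main theorem.
- Section 3.5 relates it to earlier coding schemes.

### 3.1. The Information-Theoretic Ceiling

Write $C(\rho)=\frac12\ln(1+\rho)$. The following standard bound is a variant of Proposition 1 of (Anonymous, n.d.) that allows a fraction of the set to be missed.

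**Proposition 1.** *Let $F$ have unit columns and let $\sigma^2=k/(\rho d)$. If any decoder returns a set $\hat Y$ of size at most $k$ with $\mathrm E|Y\setminus\hat Y|=\delta k$, then*

$$d\,C(\rho)\ge(1-\delta)kL-2k.$$

(See Appendix A.) So when $k\ll N$, the missed fraction cannot vanish at any bitrate above $C(\rho)$.

### 3.2. Matching Pursuit with Gaussian Codewords

Fix constants $B$ and $D$. Split $[N]$ into $B$ groups, each of size at least $\lfloor N/B\rfloor$. Draw the codewords independently, with law $\mathcal N(0,\Sigma_b)$ in group $b$, where

$$\operatorname{tr}\Sigma_b=1,\qquad \|\Sigma_b\|_{\rm op}\le D/d.$$

Their lengths concentrate at 1. Taking $\Sigma_b=I/d$ gives the i.i.d. dictionary. Supporting the $\Sigma_b$ on a sliding window of coordinates gives a spatially coupled one.

We allow the decoder some help. In a **scheduled pursuit**, an oracle that knows $Y$ names a group at each step, and the maximization runs over that group only. Matching pursuit is a special case.

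**Proposition 2.** *Let $\rho\in(0,\infty]$ and $\sigma^2=k/(\rho d)$. Suppose that $k\to\infty$, that $\ln k=o(\ln N)$, and that $kL/d\to R\in(0,\infty)$.*

*(a) If $R>\rho/(2+\rho)$, then with probability tending to 1, no scheduled pursuit recovers $Y$ exactly.*

*(b) For the i.i.d. dictionary, the same holds if $R>\rho/(2+2\rho)$.*

*(c) When $k=o(\ln N)$, both constants are best possible.*

See Appendix B for the proof. For $\rho=\infty$, the two constants are read as $1$ and $1/2$.

In this regime, one-step thresholding already attains the rate in (b) (Fletcher et al., 2012). On an i.i.d. Gaussian dictionary, the advantage of matching pursuit therefore disappears in the very sparse limit.

### 3.3. Can Shared Parts Help?

We first give a heuristic account of what spatial coupling loses. Divide the coordinates into blocks, and spread each codeword of group $b$ evenly over blocks $b,\ldots,b+W-1$. Once the earlier groups have been subtracted, the $l$-th of these blocks holds only $l$ groups. Its variance per coordinate is about

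$$V_l=\frac kd\left(\frac1\rho+\frac lW\right).$$

A plain inner product weights clean and noisy blocks equally. Its crosstalk has variance $\operatorname{avg}_lV_l$, so it can pick out one of $e^L$ independent codewords when

$$L<\frac1{2\operatorname{avg}_lV_l}.$$

For large $W$, this is the rate $\rho/(2+\rho)$.

Now write each index as a string of digits $(j_1,\ldots,j_W)$, and let the part of the codeword in its $l$-th block depend only on $j_l$. Maximizing the inner product then means maximizing in each block separately. Block $l$ has signal $1/W$ and crosstalk variance $V_l/W$, so it supports a digit of $1/(2WV_l)$ nats. If clean blocks get longer digits, the condition becomes

$$L<\operatorname{avg}_l\frac1{2V_l}\approx\frac dk\cdot\frac12\int_0^1\frac{dx}{1/\rho+x}=\frac dk\,C(\rho).$$

The digit lengths do the weighting that the decoder cannot do. Three more devices turn this calculation into a proof.

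- **Tags** stop the decoder from splicing together digits of different features. Each feature has a short tag, and all of its parts depend on that tag.
- A **clock** makes the decoder visit the groups in roughly the right order. It consists of a few coordinates that hold back a group while many earlier features remain.
- **Cells** handle the dependence between the decoder's choices and the dictionary. We use many orthogonal copies of the design, each holding so few active features that we can control every subset of them at once.

**Definition 2.** *Fix positive integers $K,B,W,m,M_0,\ldots,M_W$ and a number $0<\beta<1/B$. An **address** is a tuple*

$$(q,b,g,j_1,\ldots,j_W)\in[K]\times[B]\times[M_0]\times\cdots\times[M_W]$$

*of a cell, a group, a tag and $W$ digits. Each cell has its own coordinates, namely $B$ clock coordinates and $B+W-1$ blocks of dimension $m$.*

*For each $(q,b,g,l,j)$ with $l\in[W]$ and $j\in[M_l]$, draw an independent **part** $w(q,b,g,l,j)$, uniform on $\{\pm1/\sqrt{Wm}\}^m$ and placed in block $b+l-1$ of cell $q$. Let $u_{q,b}$ equal $\sqrt\beta$ on clock coordinates $b,\ldots,B$ of cell $q$, and zero elsewhere. The codeword of the address is*

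$$u_{q,b}+\alpha_b\sum_{l=1}^Ww(q,b,g,l,j_l),\qquad \alpha_b=\sqrt{1-\|u_{q,b}\|^2}.$$

*A **shared-part dictionary** gives the $N$ features distinct addresses, chosen uniformly at random.*

Every codeword has length exactly 1. With our parameters, the clock takes a vanishing share of that length.

### 3.4. Matching Pursuit Attains Capacity

**Theorem 1.** *Let $0<\rho<\infty$ and $0<R<C(\rho)$. There are constants $A,c>0$, depending only on $\rho$ and $R$, with the following property. Whenever*

$$d\ge kL/R\qquad\text{and}\qquad\sigma^2\le k/(\rho d),$$

*there is a dictionary of $N$ unit vectors in $\mathbb R^d$ on which matching pursuit satisfies*

$$\mathrm E|Y\setminus\hat Y|\le Ak\,e^{-c\min\{k,L\}}.$$

The proof is in Appendix C. The missed fraction vanishes whenever $k\to\infty$ and $N/k\to\infty$. Together with Proposition 1, this answers Question 1: the largest bitrate is $C(\rho)$.

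Since there are only $k$ steps, a run that misses nothing returns $Y$ exactly. So $\mathrm P(\hat Y\ne Y)\le Ak\,(e^{-ck}+(k/N)^c)$, and any positive $\theta<c/(1+c)$ works in the following statement.

**Corollary 1.** *For each $R<C(\rho)$ there is a $\theta>0$ such that the recovery in Theorem 1 is exact with probability tending to 1, provided $k\to\infty$ and $k\le N^\theta$. Without noise, this holds for every $R>0$.*

The last sentence follows by taking $\rho$ large and $\sigma=0$.

The bound in (Anonymous, n.d.) is phrased in terms of the largest variance of a coordinate of the code. Rotating the dictionary makes all these variances equal, and hence at most $k/d$, without affecting matching pursuit. Corollary 1 therefore shows that this bound is asymptotically tight as well. Like that paper, we measure the signal by its variance. The clock gives the code a nonzero mean, which carries no information and is not counted.

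### 3.5. Comparison with Other Coding Schemes

For equal amplitudes and i.i.d. dictionaries, (Tropp & Gilbert, 2007) showed that orthogonal matching pursuit succeeds with $O(k\ln N)$ dimensions. (Fletcher & Rangan, 2012) sharpened this to about $2k\ln N$, which is at most half a nat per dimension. (Sinha & Kannu, 2024) studied a greedy decoder close to ours on structured dictionaries at short block lengths.

Superposition codes are known to reach capacity with other efficient decoders. (Joseph & Barron, 2014) and (Rush et al., 2017) use exponentially decaying powers and decoders tuned to them. Unequal powers also drive the sequential pursuit of (Fletcher et al., 2012). With equal powers, (Barbier & Krzakala, 2017) and (Rush et al., 2021) combine spatial coupling with approximate message passing, which makes soft decisions and reweights each block. To our knowledge, capacity has not been reached before by plain matching pursuit.

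Several of our ingredients are borrowed. Sending a message as pieces of different rates is the rate splitting of (Rimoldi & Urbanke, 1996), and the staggered blocks follow the diagonal layering of (Foschini, 1996). Cutting an index into fragments that must be matched up again appears in (Amalladinne et al., 2020). In those schemes, the receiver is programmed to respect the structure. Here the ordering, weighting and matching all result from maximizing one inner product.

## 4. Conclusions and Future Work

One bit per dimension is not a property of matching pursuit. The same algorithm is limited to half a nat per dimension on very sparse i.i.d. Gaussian codes, and is optimal among all decoders on a suitable dictionary. Random codewords can therefore be a poor guide to what a simple iterative reader can extract. Notably, our dictionary is far from incoherent: features that differ in one digit have inner product close to $1-1/W$.

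Our results are asymptotic, and the constants are too large to predict anything at $N=2^{20}$. We also have not determined the best rate for *exact* recovery when $k$ is a large power of $N$. Finally, we do not know whether trained networks share parts between features in a way that brings a similar benefit.

## 5. Impact Statement

This is a mathematical study of a decoding algorithm, and we foresee no direct societal effects.

## References

Amalladinne, V. K., Chamberland, J.-F., and Narayanan, K. R. A coded compressed sensing scheme for unsourced multiple access. *IEEE Trans. Inf. Theory*, 2020.

Anonymous. On bitrates of very sparse superposition codes. Manuscript submitted to ICML, n.d.

Barbier, J. and Krzakala, F. Approximate message-passing decoder and capacity achieving sparse superposition codes. *IEEE Trans. Inf. Theory*, 2017.

Barin-Pacela, V., Joshi, S., Camacho, I., Lacoste-Julien, S., and Klindt, D. Stop probing, start coding: Why linear probes and sparse autoencoders fail at compositional generalisation. arXiv:2603.28744, 2026.

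Costa, V., et al. From flat to hierarchical: Extracting sparse representations with matching pursuit. 2025.

Fletcher, A. K. and Rangan, S. Orthogonal matching pursuit: A Brownian motion analysis. *IEEE Trans. Signal Process.*, 2012.

Fletcher, A. K., Rangan, S., and Goyal, V. K. Ranked sparse signal support detection. *IEEE Trans. Signal Process.*, 2012.

Foschini, G. J. Layered space-time architecture for wireless communication in a fading environment when using multi-element antennas. *Bell Labs Tech. J.*, 1996.

Garg, N., Kleinberg, J., and Peng, K. How many features can a language model store under the linear representation hypothesis? arXiv:2602.11246, 2026.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 1963.

Joseph, A. and Barron, A. R. Fast sparse superposition codes have near exponential error probability for $R<C$. *IEEE Trans. Inf. Theory*, 2014.

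Mallat, S. and Zhang, Z. Matching pursuits with time-frequency dictionaries. *IEEE Trans. Signal Process.*, 1993.

Rimoldi, B. and Urbanke, R. A rate-splitting approach to the Gaussian multiple-access channel. *IEEE Trans. Inf. Theory*, 1996.

Rush, C., Greig, A., and Venkataramanan, R. Capacity-achieving sparse superposition codes via approximate message passing decoding. *IEEE Trans. Inf. Theory*, 2017.

Rush, C., Hsieh, K., and Venkataramanan, R. Capacity-achieving spatially coupled sparse superposition codes with AMP decoding. *IEEE Trans. Inf. Theory*, 2021.

Sinha, M. K. and Kannu, A. P. Generalized sparse regression codes for short block lengths. *IEEE Trans. Commun.*, 2024.

Tropp, J. A. and Gilbert, A. C. Signal recovery from random measurements via orthogonal matching pursuit. *IEEE Trans. Inf. Theory*, 2007.

Vompa, E. High-probability guarantees for linear accessibility in feature superposition. arXiv:2609.09556, 2026.

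Welch, L. R. Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Inf. Theory*, 1974.

## A. Proof of Proposition 1

Let $\bar f$ be the average codeword. Sampling without replacement gives

$$\operatorname{tr}\operatorname{Cov}\Big(\sum_{i\in Y}f_i\Big)=k\,\frac{N-k}{N-1}\,(1-\|\bar f\|^2)\le k.$$

An isotropic Gaussian maximizes entropy for a given total variance, so $I(Y;X)\le d\,C(\rho)$.

Given $\hat Y$, the set $Y\cap\hat Y$ takes at most $2^k$ values. Write $h$ for the binary entropy function. By subadditivity and concavity,

$$H(Y\setminus\hat Y)\le Nh(\delta k/N)\le\delta k\ln\frac{eN}{\delta k}\le\delta kL+k.$$

Hence $H(Y\mid\hat Y)\le\delta kL+2k$. The claim follows from $H(Y)\ge kL$ and $I(Y;\hat Y)\le I(Y;X)$. $\square$

## B. Proof of Proposition 2

Condition on $Y$ and fix a small $\epsilon>0$. Put $u=k/d$ and $t=\sqrt{2L}$, so that $t^2u\to2R$. The hypotheses give $k\ln k=o(d)$. Write $b(i)$ for the group of $i$. For $T\subseteq Y$, define

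$$r_T=Z+\sum_{i\in T}f_i,\qquad Q_b(T)=r_T^\top\Sigma_br_T,$$

$$V_b(T)=\mathrm E\,Q_b(T)=\frac u\rho+\sum_{i\in T}\operatorname{tr}(\Sigma_b\Sigma_{b(i)})\le\Big(\frac1\rho+D\Big)u.$$

We claim that three events hold with probability tending to 1.

**Event 1.** *For all $T$ and $b$ we have $|Q_b(T)-V_b(T)|\le\epsilon u$. For all $i\in Y$ we have $|\|f_i\|^2-1|\le\epsilon$.*

Both $Q_b(T)/u$ and $\|f_i\|^2$ are weighted sums of $d$ independent $\chi_1^2$ variables, with weights $O(1/d)$. By Bernstein's inequality, each condition fails with probability $e^{-\Omega(d)}$. There are $B2^k+k=e^{o(d)}$ conditions.

On this event, $Q_b(T)\le D'u$, where $D'=1/\rho+D+1$.

**Event 2.** *For all $T$ and $b$, some $i\notin Y$ in group $b$ has $\langle f_i,r_T\rangle\ge(1-\epsilon)t\sqrt{Q_b(T)}$.*

Given $r_T$, these inner products are independent with law $\mathcal N(0,Q_b(T))$. Let $p$ be the probability that a standard Gaussian exceeds $(1-\epsilon)t$. Each condition fails with probability at most $\exp(-(\lfloor N/B\rfloor-k)p)$. Since $p=(k/N)^{(1-\epsilon)^2+o(1)}$, we have $Np/k\to\infty$. A union bound over the $B2^k$ conditions applies.

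**Event 3.** *For every ordering $i_1,\ldots,i_k$ of $Y$, fewer than $\epsilon k$ of the numbers $\xi_j=\langle f_{i_j},r_{T_{j+1}}\rangle$ exceed $\epsilon$. Here $T_j=\{i_j,\ldots,i_k\}$ and $T_{k+1}=\emptyset$.*

Fix an ordering and a set $J$ of $\lceil\epsilon k\rceil$ positions. Reveal $Z,f_{i_k},\ldots,f_{i_1}$ in that order. Given the past, $\xi_j$ is a centered Gaussian with variance $Q_{b(i_j)}(T_{j+1})$. When this variance is at most $D'u$, the conditional probability that $\xi_j>\epsilon$ is at most $e^{-\epsilon^2/(2D'u)}$. So the probability that Event 1 holds and $\xi_j>\epsilon$ throughout $J$ is at most $e^{-\epsilon^3d/(2D')}$. There are at most $k!\,2^k=e^{o(d)}$ choices of the ordering and $J$.

*Parts (a) and (b).* Suppose the three events hold and a scheduled pursuit recovers $Y$ in the order $i_1,\ldots,i_k$. Put $V_j=V_{b(i_j)}(T_j)$.

At step $j$, the chosen index has score $\|f_{i_j}\|^2+\xi_j$, and this is the largest score in its group. For all but fewer than $\epsilon k$ values of $j$, we therefore have

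$$(1+2\epsilon)^2\ge(1-\epsilon)^2t^2(V_j-\epsilon u).$$

For these $j$,

$$V_j/u\le\frac1{2R}+O(\epsilon)+o(1).\tag{1}$$

Every $V_j/u$ is at most $D'$, so (1) also holds for the average over all $j$.

On the other hand, let $G=\sum_{i\in Y}\Sigma_{b(i)}$, which has trace $k$. Each unordered pair of elements of $Y$ contributes to $\sum_jV_j$ once. As in the bound of (Welch, 1974), Cauchy–Schwarz gives

$$\frac1k\sum_jV_j\ge\frac u\rho+\frac{\operatorname{tr}G^2}{2k}\ge\frac u\rho+\frac{k}{2d}=u\Big(\frac1\rho+\frac12\Big).$$

If $R>\rho/(2+\rho)$, this contradicts (1) for small $\epsilon$. This proves (a).

For the i.i.d. dictionary, $V_j=u/\rho+(k-j+1)/d$. Some $j\le\epsilon k+1$ satisfies (1), and that $j$ has $V_j/u\ge1/\rho+1-\epsilon$. This proves (b).

*Part (c).* Now $2^k=e^{o(L)}$ and $\ln N=(1+o(1))L$. Gaussian tail bounds, Event 1 and a union bound show that, with probability tending to 1, every $T\subseteq Y$ satisfies

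$$\langle f_i,r_T\rangle\le(1+\epsilon)t\sqrt{Q_{b(i)}(T)}\quad(i\notin T),\qquad \langle f_i,r_T\rangle\ge1-2\epsilon\quad(i\in T).$$

Taking $\epsilon$ small, a schedule succeeds if $2R\,V_b(T)/u$ stays below a constant less than 1, where $T$ is the remaining set and $b$ is the named group, chosen to meet $T$.

For the i.i.d. dictionary, take $B=1$. Then $V_b(T)/u\le1/\rho+1$, which matches (b).

For (a), take $B+W-1$ blocks of dimension $m=\lfloor d/(B+W-1)\rfloor$. Let $\Sigma_b$ be $1/(Wm)$ times the projection onto blocks $b,\ldots,b+W-1$, so that

$$\operatorname{tr}(\Sigma_b\Sigma_{b'})=\frac{(W-|b-b'|)_+}{W^2m}.$$

Always name the first group that meets $T$. With high probability each group holds $(1+o(1))k/B$ elements of $Y$, and then

$$V_b(T)/u\le\frac1\rho+\frac{(B+W-1)(W+1)}{2BW}+o(1).$$

This approaches $1/\rho+1/2$ when $W$ and $B/W$ are large. $\square$

## C. Proof of Theorem 1

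We bound $\mathrm E|Y\setminus\hat Y|$ on average over a random shared-part dictionary. Some fixed dictionary then does at least as well. All implied constants depend only on $\rho$ and $R$. The hypotheses give

$$\sigma^2\le\frac R{\rho L}.\tag{2}$$

### C.1. Choice of Parameters

The sums

$$C_W=\sum_{l=1}^W\frac1{2(l+1+W/\rho)}$$

converge to $C(\rho)$ as $W\to\infty$. Fix $W$ with $C_W>R$. Then fix $\epsilon\in(0,1/8)$ so small that the numbers

$$a_l=\frac{1-2\epsilon}{1+\epsilon}\cdot\frac1{2R\,(l+1+W/\rho)}$$

satisfy $(1-3\epsilon)^3\sum_la_l\ge1$. Note that $a_1>\cdots>a_W$. Define the constants

$$B=\lceil2W/\epsilon\rceil,\qquad\eta=\epsilon^2a_W/4,\qquad\Lambda=\sqrt{(a_1+2\eta)/a_W}.$$

Next put

$$K=\Big\lceil\frac{2k}{\eta L}\Big\rceil,\qquad n=\frac kK,\qquad\mu=\frac nB.$$

On average, a cell holds $n$ elements of $Y$ and each of its groups holds $\mu$. We have

$$\min\{k,\eta L/4\}\le n\le\eta L/2.\tag{3}$$

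We may assume that $n$, and hence $L$, exceeds any given constant. Otherwise $\min\{k,L\}$ is bounded, and the theorem holds trivially for large $A$. Finally, set

$$m=\Big\lfloor\frac{(1-\epsilon)\mu L}R\Big\rfloor,\quad\beta=\frac{\Lambda+1}\mu,\quad M_0=\lceil e^{\eta L}\rceil,\quad M_l=\big\lceil e^{(1-3\epsilon)^3a_lL}\big\rceil.$$

For large $n$,

$$m\ge(1-2\epsilon)\mu L/R,\qquad\|u_{q,b}\|\le\sqrt{\beta B}\le\epsilon/4.\tag{4}$$

*There are enough addresses.* We have $\prod_{l\ge1}M_l\ge e^L=N/k$ and $M_0\ge e^{2n}\ge n$. So the number of addresses is at least $Kn\cdot N/k=N$.

*The dictionary fits in $\mathbb R^d$.* Since $W\le\epsilon B/2$, a cell has dimension

$$(B+W-1)m+B\le(1-\epsilon/2)\frac{nL}R+B\le\frac{nL}R.$$

The $K$ cells use at most $kL/R\le d$ coordinates. The remaining coordinates play no role.

### C.2. Most Cells Are Good

Identify features with their addresses. Then $Y$ is a uniformly random set of $k$ addresses, independent of the parts and the noise.

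Fix a cell and drop $q$ from the notation. Let $S$ be the set of elements of $Y$ in the cell, and let $z$ be the restriction of $Z$ to its coordinates. For $T\subseteq S$, put

$$r_T=z+\sum_{i\in T}f_i.$$

Call group $b$ **open** for $T$ if at most $\mu$ elements of $T$ lie in groups before $b$. Otherwise call it **closed**. A part is **used** by $T$ if it appears in the codeword of an element of $T$. For a part $w$ of group $b$, define its crosstalk as

$$\xi_T(w)=\langle w,r_T\rangle-\frac{\alpha_b}W\,\mathbf 1\{w\text{ is used by }T\}.$$

The cell is **good** if the following conditions hold, and **bad** otherwise.

- **(G1)** Each group holds at most $(1+\epsilon)\mu$ elements of $S$, and no two elements of $S$ have both the same group and the same tag.
- **(G2)** The restriction of $z$ to the clock has norm at most 1.
- **(G3)** For every $T\subseteq S$ and every part $w$ of the cell,

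$$\begin{aligned}
W\xi_T(w)&\ge-\epsilon/2&&\text{if its group is open and }w\text{ is used},\\
W\xi_T(w)&\le1-3\epsilon&&\text{if its group is open and }w\text{ is unused},\\
W\xi_T(w)&\le\Lambda&&\text{if its group is closed}.
\end{aligned}$$

**Lemma 1.** *A cell is bad with probability $O(e^{-c'n})$, for a constant $c'>0$.*

*Proof.* The number of elements of $S$ in a group is hypergeometric with mean $\mu$. By Theorem 4 of (Hoeffding, 1963), the expectation of a convex function of a hypergeometric variable is at most that for the corresponding binomial. The Chernoff bound therefore applies, and the count exceeds $(1+\epsilon)\mu$ with probability at most $e^{-\epsilon^2\mu/3}$. The expected number of pairs in $S$ sharing a group and a tag is at most $n^2/M_0\le n^2e^{-2n}$. This handles (G1).

By (2), condition (G2) fails with probability at most $2Be^{-\rho L/(2BR)}$. By (3), this is exponentially small in $n$.

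For (G3), condition on a set $S$ satisfying (G1). Each part is then used by at most one element of $S$. Fix $T$ and a part $w=w(b,g,l,j)$. Let $\nu$ be the number of elements of $T$ that have a part in the block of $w$.

Given $w$, the crosstalk is the sum of a centered Gaussian of variance $\sigma^2/W$ and at most $\nu m$ independent random signs, each with weight at most $1/(Wm)$. Hence

$$\mathrm E\,e^{\lambda\xi_T(w)}\le e^{\lambda^2v/2}\quad\text{for all }\lambda\in\mathbb R,\qquad v=\frac{\sigma^2}W+\frac\nu{W^2m}.$$

Only groups up to $b+l-1$ reach the block of $w$. If $b$ is open, then

$$\nu\le\mu+l(1+\epsilon)\mu\le(l+1)(1+\epsilon)\mu.$$

By (2) and (4),

$$v\le\frac R{W^2L}\cdot\frac{1+\epsilon}{1-2\epsilon}\Big(\frac W\rho+l+1\Big)=\frac1{2W^2a_lL}.$$

So for $s>0$ and either choice of sign,

$$\mathrm P\big(\pm W\xi_T(w)\ge s\big)\le e^{-s^2a_lL}.\tag{5}$$

If $b$ is closed, we still have $\nu\le W(1+\epsilon)\mu$, since at most $W$ groups reach any block. Then (5) holds with $a_W$ in place of $a_l$.

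We now sum over parts, keeping $T$ fixed. At most $2nW$ parts are used, and each violates the first line of (G3) with probability at most $e^{-\epsilon^2a_WL/4}=e^{-\eta L}$.

For each $l$, the number of parts is

$$BM_0M_l\le4B\exp\big((\eta+(1-3\epsilon)^3a_l)L\big).$$

Since

$$(1-3\epsilon)^2a_l-(1-3\epsilon)^3a_l=3\epsilon(1-3\epsilon)^2a_l\ge\epsilon a_W\ge2\eta,$$

the second line fails with probability at most $4BWe^{-\eta L}$. Since $\Lambda^2a_W=a_1+2\eta$, the same bound holds for the third line.

Finally, there are at most $2^{(1+\epsilon)n}\le e^n$ sets $T$, and $\eta L\ge2n$ by (3). So (G3) fails with probability $O(ne^{-n})$. $\square$

### C.3. Greedy Choices in a Good Cell

Call $\langle f_i,r_T\rangle$ the **score** of an address $i$ in the cell.

**Lemma 2.** *Let the cell be good and let $T\subseteq S$.*

*(a) If $T$ is empty, every score is less than $1-2\epsilon$.*

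*(b) If $T$ is nonempty, some element of $T$ scores at least $1-\epsilon$. Moreover, every address outside $T$ scores strictly less than some element of $T$.*

*Proof.* Let $n_{\le a}$ count the elements of $T$ in groups up to $a$. Before noise, clock coordinate $a$ of $r_T$ equals $\sqrt\beta\,n_{\le a}$. An address in group $b$ with parts $w_1,\ldots,w_W$ therefore has score

$$\pi_b+\langle u_b,z\rangle+\alpha_b\sum_{l=1}^W\langle w_l,r_T\rangle,\qquad\pi_b=\beta\sum_{a=b}^Bn_{\le a}.\tag{6}$$

By (G2) and (4), we have $|\langle u_b,z\rangle|\le\epsilon/4$ and $1\ge\alpha_b\ge\alpha_b^2\ge1-\epsilon/4$.

Since $\pi_{b-1}-\pi_b=\beta n_{\le b-1}$, the numbers $\pi_b$ have three properties.

- They satisfy $\pi_1\ge\pi_b\ge0$ for all $b$.
- If $b_0$ is the first group that meets $T$, then $\pi_{b_0}=\pi_1$.
- If $b$ is closed, then $\pi_b<\pi_1-\beta\mu=\pi_1-\Lambda-1$.

Now take an address $i\notin T$. There are three cases.

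*Case 1: its group is closed.* By (G3), each of its parts has $\langle w_l,r_T\rangle\le(1+\Lambda)/W$. By (6), its score is less than $\pi_1+\epsilon/4$, which is less than $\pi_1+1-2\epsilon$.

*Case 2: its group is open, and no element of $T$ has the same group and tag.* All of its parts are unused. Its score is at most $\pi_1+\epsilon/4+1-3\epsilon$, which is again less than $\pi_1+1-2\epsilon$.

*Case 3: its group is open, and some $i'\in T$ has the same group and tag.* By (G1), this $i'$ is unique. Wherever the digits of $i$ and $i'$ differ, the part $w_l$ of $i$ is unused and the part $w_l'$ of $i'$ is used. Thus

$$\langle w_l,r_T\rangle\le\frac{1-3\epsilon}W<\frac{\alpha_b-\epsilon/2}W\le\langle w_l',r_T\rangle.$$

All other terms of (6) agree, so $i$ scores strictly less than $i'$.

If $T$ is empty, then $\pi_1=0$ and only Case 2 occurs. This proves (a).

Otherwise, take an element of $T$ in group $b_0$. That group is open, so the element scores at least

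$$\pi_1-\epsilon/4+\alpha_{b_0}^2-\epsilon/2\ge\pi_1+1-\epsilon.$$

This is at least $1-\epsilon$, and it exceeds every score in Cases 1 and 2. This proves (b). $\square$

### C.4. Bad Cells Waste Few Steps

Matching pursuit runs on all cells at once, so a bad cell could use up steps that the good cells need. We bound this loss using the energy of the residual.

Write $S_q$ and $X_q$ for the restrictions of $Y$ and $X$ to cell $q$. A step changes the residual in only one cell. Call a good cell **unfinished** while some element of $S_q$ has not been chosen.

We claim that, as long as some good cell is unfinished, each step is of one of two kinds:

1. it chooses a new element of $Y$ in a good cell;
2. it chooses an index in a bad cell, with score at least $1-\epsilon$.

Suppose this has held so far. Then the residual in each good cell is $r_T$, where $T$ is the set of its elements of $Y$ not yet chosen. By Lemma 2(b), the largest score in the dictionary is at least $1-\epsilon$. By Lemma 2(a), it is not attained in a finished good cell. If it is attained in an unfinished good cell, Lemma 2(b) shows that the maximizer belongs to $T$. The claim follows by induction.

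A step of the second kind lowers the squared norm of the residual in its cell by

$$\|r\|^2-\|r-f_i\|^2=2\langle f_i,r\rangle-1\ge1-2\epsilon\ge\tfrac12.$$

So a bad cell $q$ receives at most $2\|X_q\|^2$ such steps.

If all good cells are finished within $k$ steps, only elements of bad cells can be missed. If not, all $k$ steps were of the two kinds above, and the number of missed elements is at most the number of steps of the second kind. In both cases,

$$|Y\setminus\hat Y|\le\sum_{q\text{ bad}}\big(|S_q|+2\|X_q\|^2\big).\tag{7}$$

It remains to take expectations. Writing $Z_q$ for the noise in cell $q$, we have $\|X_q\|\le|S_q|+\|Z_q\|$. The count $|S_q|$ is hypergeometric with mean $n$, so comparison with the binomial gives $\mathrm E|S_q|^4=O(n^4)$. A cell has at most $nL/R$ coordinates, so (2) gives $\mathrm E\|Z_q\|^4\le3(n/\rho)^2$. Hence $|S_q|+2\|X_q\|^2$ has second moment $O(n^4)$.

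By (7), Cauchy–Schwarz and Lemma 1,

$$\mathrm E|Y\setminus\hat Y|\le K\cdot O\big(n^2e^{-c'n/2}\big)=O\big(k\,e^{-c'n/4}\big).$$

By (3), $n\ge\min\{1,\eta/4\}\cdot\min\{k,L\}$, which completes the proof. $\square$
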